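# Short Prompts Are Enough: Length Generalization in Analytic Transformers from an Accuracy-Independent Training Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Length generalization asks when agreement with a target on short inputs forces agreement on long ones. For softmax Transformers with real weights, existing guarantees need a training length that grows as the requested error shrinks. We show that this growth disappears for analytic components such as GELU, SwiGLU and RMS normalization. Every such causal architecture, of any depth, has a finite training length at which the worst error over all strings is at most a constant times the training error. The constant depends on a bound on the weights, but the length depends on neither the weights nor the accuracy. This length is not explicit. However, if the training prompts may be perturbed by an arbitrarily small amount, then the neighborhood of a single prompt of length $1+L(L+1)H(d_v+1)$ suffices, for $L$ layers with $H$ heads of value dimension $d_v$. As a consequence, maximum likelihood on short prompts attains a nearly parametric rate uniformly over prompts of all lengths. The guarantee for strings fails for every piecewise smooth activation that is not smooth.

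## 1 Introduction

Language models are trained on short inputs and used on long ones. The usual theory of this gap assumes that the target is itself a Transformer. It asks for a length $N$ such that two Transformers that are close on all inputs of length at most $N$ are close everywhere.

Ahuja and Mansouri (2024) obtain exact generalization for finite or specially structured classes, but only approximate generalization for general multi-block models. Izzo, Nichani and Lee (2025) show that $N=\mathrm{poly}(1/\varepsilon)$ gives error $O(\varepsilon)$ for two layers, with an exponent that depends on a positional margin. In both accounts, a more accurate deep model needs longer training inputs. This leaves a first question open: *Does a deep softmax Transformer have one training length, fixed by its architecture, that suffices for every accuracy?*

A second difficulty is effectivity. For language recognition, Yang et al. (2026) prove that no computable training length exists, already at depth two. Their learner sees only accept/reject labels, while a language model also exposes probabilities. We therefore ask: *Is there a form of supervision under which a sufficient training length can be written down for every depth?*

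Our starting point is the study of in-context learning by Tong, Zeng and Zhang (2026). They observe that standard Transformer components are analytic. They reach an unsupported instruction by analytic continuation from a supported anchor, at a cost that does not grow with the context. They do not consider length generalization.

We apply their idea in two ways. Continuing in the *weights* gives a complex neighborhood whose size is independent of the input length. Continuing in the *prompt* carries information from the neighborhood of one anchor to short prompts that imitate long ones.

**Our Contributions.**

- **A Training Length Fixed by the Architecture (Section 3).** Finitely many strings control the error on all strings, linearly and at any depth. The same strings work for all weight norms and accuracies. For analytic activations, this removes accuracy, norm and margin from the training length of Izzo et al.

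- **An Explicit Polynomial Training Length (Section 4).** Small perturbations of one prompt of length $O(L^2Hd_v)$ give the same guarantee. We derive learning rates for sampled continuations of arbitrary prompts.

- **Examples That Delimit the Results (Section 5).** Non-smooth activations break the guarantee for strings. Logarithmic attention scaling forces a logarithmic loss in the absence of a margin. The linear dependence on $d_v$ is necessary.

## 2 Problem Setup

**Prompts.** Let $\mathcal V$ be a finite vocabulary. A *prompt* $z$ of length $n$ consists of token vectors $u_i\in\mathbb R^{\mathcal V}$, position identifiers $t_i>0$, and mask weights $a_{ij}\ge0$ for $j<i\le n$. We set $a_{ii}=1$. A nonempty *string* $x$ is the prompt with one-hot $u_i$, $t_i=i$ and $a_{ij}=1$. We write $\mathcal Z_n$ for the convex set of prompts of length $n$.

**Transformer Model.** The weights are $\theta\in\mathbb R^p$, and $\Theta_R=[-R,R]^p$. The initial states are $h_i^0=E_\theta(u_i,\pi(t_i))$. In layer $\ell\le L$, each of $H$ heads computes

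$$
s_{ij}=b(t_i,t_j)+\big\langle c(t_i,t_j),S_\theta(h_i^{\ell-1},h_j^{\ell-1})\big\rangle,\qquad
v_j=V_\theta(h_j^{\ell-1})\in\mathbb R^{d_v},
$$

$$
o_i=\frac{\sum_{j\le i}a_{ij}e^{s_{ij}}v_j}{\sum_{j\le i}a_{ij}e^{s_{ij}}}.
$$

Then $h_i^\ell=\Psi_\theta(h_i^{\ell-1},o_i^1,\dots,o_i^H)$, and the output is $f_\theta(z)=U_\theta(h_n^L)$. The maps may differ between layers and heads.

The positional functions $\pi,b,c$ are fixed and real analytic, and $\pi$ is bounded. This covers no positional encoding, sinusoidal encodings (through $\pi$), ALiBi (through $b$) and rotary encodings (through $c$).

**Assumption 2.1 (Analytic components).** The maps $E,S,V,\Psi,U$ are real analytic on their whole Euclidean domains, jointly in $\theta$ and their arguments. They are also definable in the Pfaffian closure of the real field.

The assumption is in force except where an activation is said to be non-smooth. It holds for finite compositions of polynomials, $\exp$, $\mathrm{erf}$, and logarithms, reciprocals and square roots of positive quantities. Examples are GELU, SiLU, tanh, softplus, gated feed-forward blocks, residual connections, log-softmax, and layer or RMS normalization with a fixed positive stabilizer.

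**Attention Scale and Errors.** Let $\Lambda(n)$ be the maximum of $1$ and of $\|c(i,j)\|_1$ over all heads and integers $1\le j\le i\le n$. The *scale is bounded* if $\sup_n\Lambda(n)<\infty$, as it is for all the encodings listed above. For a pair $\theta,\theta'$ and a finite set $\mathcal S$ of strings, write

$$
g_z=f_\theta(z)-f_{\theta'}(z),\qquad e_z=\|g_z\|_\infty,\qquad e_{\mathcal S}=\max_{x\in\mathcal S}e_x .
$$

*Table 1. Training length for error $O(\varepsilon)$ on all strings. Here $\gamma$ is the margin of Section 3.2.*

| Result | Depth | Activation | Training inputs | Length |
|---|---|---|---|---|
| Izzo et al. (2025) | 2 | Lipschitz | strings | $(C/\varepsilon)^{\max(1/\gamma,3)}$ |
| Proposition 5.1 | 1 | ReLU | strings | $\Omega(1/\varepsilon)$ needed |
| Theorems 3.1, 3.2 | any | analytic | strings | fixed by the architecture |
| Theorem 4.1 | any | analytic | perturbations of one string | $1+L(L+1)H(d_v+1)$ |

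## 3 Length Generalization from Strings

### 3.1 Bounded Attention Scale

**Theorem 3.1 (Informal: one training length for all accuracies).** Every architecture with bounded scale has a finite $N$ with the following property. For every $R$ there is $C$ such that

$$
\sup_{x}e_x\le C\max_{|x|\le N}e_x\qquad\text{for all }\theta,\theta'\in\Theta_R. \tag{1}
$$

The length $N$ is chosen before $R$. Hence two models with arbitrary real weights that agree up to length $N$ agree everywhere. No genericity is assumed, so redundant heads and other degenerate weights are included.

The proof writes each coordinate of $g_x$ as a combination of finitely many training residuals, with coefficients that depend on $(\theta,\theta')$. The length-independent complex neighborhood bounds these coefficients uniformly in $x$. Appendix D gives the formal statement and proof.

### 3.2 Length-Dependent Attention Scale

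The infinite-precision *limit Transformer* of Izzo et al. has scores

$$
s_{ij}=S_\theta(h_i,h_j)+\varphi_{i-j}\log i, \tag{2}
$$

where $\varphi_0,\dots,\varphi_w$ are weights of the head and $\varphi_r=0$ for $r>w$. This fits our model, with components $\log t\cdot\mathrm{sinc}(t-t'-r)$ in $c(t,t')$. The weights have *margin* $\gamma$ if, in every head, each of the numbers $\varphi_0,\dots,\varphi_w,1$ either equals their maximum or lies at least $\gamma$ below it.

**Theorem 3.2 (Informal: scaled attention).** Every architecture has a finite $N$ such that, on each $\Theta_R$ and for suitable $C,\kappa$,

$$
e_x\le C\,\Lambda(|x|)^{\kappa}\max_{|x'|\le N}e_{x'} .
$$

For scores (2) and weights of margin $\gamma$, inequality (1) holds with the same $N$ and with $C=C(R,\gamma)$.

The margin therefore affects the constant but not the training length. Without a margin, logarithmic scaling costs only a polylogarithmic factor in the test length.

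### 3.3 Arbitrary Training Supports

For a nonempty set $\mathcal D$ of strings, let $\mathrm{Reach}_R(\mathcal D)$ contain each string $x$ such that any two models in $\Theta_R$ that agree on $\mathcal D$ also agree at $x$. Outside this set, even exact labels on $\mathcal D$ cannot determine every target. Inside it, a uniform polynomial rate is automatic.

**Corollary 3.3.** Suppose the scale is bounded. There is a finite $\mathcal D_0\subseteq\mathcal D$ such that, for every $R$, some $C,\beta>0$ satisfy

$$
\sup_{x\in\mathrm{Reach}_R(\mathcal D)}e_x\le C\,e_{\mathcal D_0}^{\,\beta}\qquad\text{on }\Theta_R^2 .
$$

## 4 An Explicit Training Length

### 4.1 Continuation from a Single Anchor Prompt

Suppose the target can be evaluated on slightly perturbed prompts. This is possible in distillation, where soft tokens, position identifiers and the attention mask are inputs to both models. One mask is shared by all layers and heads. Put

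$$
N_0=1+L(L+1)H(d_v+1).
$$

**Theorem 4.1 (Informal: one perturbed prompt suffices).** Suppose the scale is bounded. Let $P$ be any compactly supported distribution with a density on $\mathcal Z_{N_0}$. For every $R$ there is $C$ such that

$$
\sup_x e_x^2\le C\,\mathbb E_{z\sim P}\|g_z\|_2^2\qquad\text{for all }\theta,\theta'\in\Theta_R .
$$

For example, $P$ may be uniform on an arbitrarily small box around any one string of length $N_0$. The length does not depend on the vocabulary, the feed-forward width, the positional encoding or the weights.

The reason is that a position sees its past only through finitely many sums. A small pool of earlier positions spans all possible values of these sums. Analyticity allows one pool to serve all later positions, so pool sizes add across layers instead of multiplying. Appendix E makes this precise.

### 4.2 Learning and Multi-Step Generation

Let $f_\theta$ be the vector of next-token log-probabilities, and let $Q_\theta^T(\cdot\mid x)$ be the law of $T$ tokens sampled after $x$.

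**Corollary 4.2.** Suppose the scale is bounded. Let $P$ be as in Theorem 4.1, or a distribution on strings that gives positive mass to each string of length at most the $N$ of Theorem 3.1. Draw $m\ge2$ independent prompts from $P$, each labeled by one token sampled from a model $\theta^*\in\Theta_R$. Let $\hat\theta$ maximize the likelihood over $\Theta_R$. With probability at least $1-\delta$, simultaneously for all strings $x$ and all $T$,

$$
\mathrm{KL}\big(Q_{\theta^*}^T(\cdot\mid x)\,\big\|\,Q_{\hat\theta}^T(\cdot\mid x)\big)\le C\,\frac{T\log(m/\delta)}{m}.
$$

The constant depends only on the architecture, $R$ and $P$.

Higher accuracy and longer generations thus call for more training examples, but never for longer ones.

## 5 Examples That Delimit the Results

**Proposition 5.1 (Non-smooth activations).** Let $\psi$ be continuous and $C^\infty$ outside a finite set, but not $C^\infty$. There are a one-layer Transformer architecture with activation $\psi$ and a radius $R$ for which (1) fails for every $N$ and $C$. For ReLU, exact agreement up to length $N$ can leave error $1/(2N)$.

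**Proposition 5.2 (Scaling).** For a one-layer architecture with scores (2), and any fixed $N$, the best factor in Theorem 3.2 at test length $n$ is $\Omega(\log n)$ if no margin is imposed.

**Proposition 5.3 (Value dimension).** For every $k$ there is an architecture with $L=H=1$ and $d_v=2k$ in which two models agree on all prompts of length at most $k$ but differ on a string.

## 6 Conclusion

For a fixed analytic architecture, the training length need not grow with accuracy, and the error at all lengths is proportional to the training error. Strings alone give a finite length. Arbitrarily small prompt perturbations give one that is quadratic in depth and linear in attention width. Whether the length for strings alone is computable remains open.

## Reproducibility Statement

The paper contains no experiments. Appendix C.1 states the external theorems used, and Appendices C–F contain all proofs.

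## Appendix A: List of Common Notations

- $x$ is a string, $z$ a prompt, and $\mathcal Z_n$ the set of prompts of length $n$.
- $L,H,d_v,p$ are the depth, head count, value dimension and number of weights.
- $g_z$ is the difference of the two outputs, viewed as a function of $(\theta,\theta')$, and $e_z=\|g_z\|_\infty$.
- $T_ag\in\mathbb R[[Y]]$ is the Taylor series of $g$ at $a$.
- For a function analytic at $\tau=0$, its *order* is the index of its first nonzero Taylor coefficient. It is $O(\tau^k)$ when its order is at least $k$.

## Appendix B: Related Work

**Length generalization bounds.** Huang et al. (2024) prove identification in the limit for an idealized learner. Ahuja and Mansouri (2024) treat multi-block Lipschitz classes approximately, by covering. Theorem 3.1 gives exact generalization for analytic classes under ordinary risk minimization.

The closest quantitative result is the two-layer theorem of Izzo et al. (2025). It covers ReLU and quantifies the dependence on the weights, which ours does not. For analytic activations, we extend it to all depths and replace its polynomial training length by a constant.

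Chen, Ma and Li (2025) and Yang et al. (2026) study computable bounds for language recognition. The negative result of Yang et al. concerns Boolean labels and rounded computation, so it does not conflict with Theorem 4.1. Henry, Rizvi-Martel and Hahn (2026) give multi-layer bounds that grow with the size of a finite number format.

**Identification and transfer.** Sontag (2002) and Sarangi et al. (2026) identify analytic models from finitely many generic probes. Konda (2026) studies identifiability of decoder weights. Kalavasis, Zadik and Zampetakis (2024) prove transfer inequalities for polynomials. Our concern is an error bound that holds for all pairs of weights and across unbounded input lengths.

**Origins of the methods.** Lemma C.1 is a complex version of the length-independent tokenwise stability estimate of Tong et al. (2026). Definability of standard network components is catalogued by Kratsios et al. (2026).

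Finite test sets from Noetherianity appear in Albert and Lawrence (1985). Bounded division in a finitely generated ideal is the Bautin-ideal method (Françoise and Yomdin, 1997), and related ideals are central to Watanabe (2009). Lemma C.2 uses the method of initial exponents of Hironaka and of Bierstone and Milman (1987). Its analogue for zero sets goes back to Tougeron (1991). Testing inequalities along arcs follows Lejeune-Jalabert and Teissier (2008). We claim no novelty for these tools. Our contribution is the length generalization theorems and the pool construction of Lemma E.1.

## Appendix C: Analytic Tools

### C.1 Cited results

**(F1)** The Pfaffian closure of the real field is o-minimal and defines $\exp$ and $\mathrm{erf}$ (Speissegger, 1999). Every definable set is a finite union of definable connected analytic submanifolds (Lion and Speissegger, 2000). A definable subset with empty interior in such a manifold has smaller dimension. Real constants are allowed in definitions.

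**(F2)** Let $g_1,\dots,g_s$ be analytic on an open set $O\subseteq\mathbb R^m$. The ideal they generate in $C^\infty(O)$ is closed. It consists exactly of the $g$ such that $T_ag\in(T_ag_1,\dots,T_ag_s)\subseteq\mathbb R[[Y]]$ for every $a\in O$ (Malgrange, 1966, Chapter VI, §1).

**(F3)** Let $A$ be defined by finitely many analytic inequalities, and let $a\in\overline A$. There is an analytic arc, defined near $\tau=0$, that starts at $a$ and lies in $A$ for small $\tau>0$ (curve selection; Łojasiewicz, 1965).

**(F4)** Let $F,G$ be analytic near a compact box, and suppose that $G=0$ implies $F=0$ on the box. Then $|F|\le C|G|^\beta$ there for some $C,\beta>0$ (Bierstone and Milman, 1988, Theorem 6.4).

We also use the identity theorem in the following form. A function analytic near a convex set, and zero on a subset of it of positive Lebesgue measure, is zero on the whole set.

### C.2 A complex neighborhood independent of length

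**Lemma C.1.** For every $R$ there are $r\in(0,1]$ and $B$ with the following property. For every string $x$ of length $n$ and every $\theta\in\Theta_R$, the map $\theta\mapsto f_\theta(x)$ extends holomorphically to the polydisc of radius $r/\Lambda(n)^L$ around $\theta$, where it is bounded by $B$.

*Proof.* Attention outputs are convex combinations of values. By induction on the layer, all real states and values therefore lie in compact boxes independent of $x$. Each component map extends holomorphically, with bounded derivative, to a complex neighborhood of the relevant box. Below, $K$ denotes constants that depend only on the architecture and $R$.

Suppose the weights and all states of layer $\ell-1$ move by at most $\delta$ in the complex maximum norm. The values move to $v_j'$ with $\|v_j'-v_j\|_\infty\le K\delta$. The scores in a given row move by numbers $\zeta_j$ with $|\zeta_j|\le K\Lambda(n)\delta$. Let $\alpha_j$ be the unperturbed attention probabilities in that row. When $\Lambda(n)\delta$ is small enough,

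$$
\eta:=\sum_j\alpha_j|e^{\zeta_j}-1|\le K\Lambda(n)\delta\le\tfrac12 . \tag{3}
$$

Thus $|\sum_j\alpha_je^{\zeta_j}|\ge1/2$. Since $\sum_j\alpha_j(v_j-o_i)=0$, the perturbed output satisfies

$$
o_i'-o_i=\frac{\sum_j\alpha_j\big[e^{\zeta_j}(v_j'-v_j)+(e^{\zeta_j}-1)(v_j-o_i)\big]}{\sum_j\alpha_je^{\zeta_j}} .
$$

Its norm is at most $K(\delta+\eta)$. The states of layer $\ell$ are therefore holomorphic and move by at most $K\Lambda(n)\delta$. Starting from radius $r/\Lambda(n)^L$ with $r$ small keeps every step within the required neighborhoods. ∎

### C.3 Finitely many generators at all weights

**Lemma C.2.** Let $(g_\lambda)_{\lambda\in I}$ be any family of definable analytic functions on $\mathbb R^m$. There is a finite $I_0\subseteq I$ such that

$$
T_ag_\lambda\in(T_ag_\mu:\mu\in I_0)\qquad\text{for all }\lambda\in I,\ a\in\mathbb R^m .
$$

*Proof.* We show by induction on $\dim X$ that, for each definable $X\subseteq\mathbb R^m$, some finite index set works at all $a\in X$. The empty set is trivial. By (F1), we may assume that $X$ is a connected analytic manifold.

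Let $\mathcal B$ be the $\mathbb R$-algebra of functions on $X$ generated by the restrictions of all partial derivatives of all $g_\lambda$. Its elements are definable and analytic, so $\mathcal B$ is an integral domain. Let $J\subseteq\mathcal B[[Y]]$ be the ideal generated by

$$
G_\lambda=\sum_{\alpha\in\mathbb N^m}\frac{\partial^\alpha g_\lambda|_X}{\alpha!}\,Y^\alpha,\qquad\lambda\in I .
$$

Evaluating coefficients at $a\in X$ sends $G_\lambda$ to $T_ag_\lambda$.

Order exponents by total degree and then lexicographically. The *initial exponent* of a nonzero series is its least exponent with a nonzero coefficient. By Dickson's lemma, there are $H_1,\dots,H_s\in J$, with initial exponents $\alpha_j$, such that the initial exponent of every nonzero element of $J$ lies in some $\alpha_j+\mathbb N^m$. Let $q_j\ne0$ be the initial coefficient of $H_j$, and put $\Delta=\prod_jq_j\ne0$. The $H_j$ are combinations of finitely many $G_\lambda$, say those with $\lambda\in I_1$.

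Fix $a\in X$ with $\Delta(a)\ne0$. If $G\in J$ has initial term $qY^{\alpha_j+\beta}$, then

$$
G'=q_jG-qY^\beta H_j\in J
$$

is zero or has a strictly larger initial exponent. Moreover,

$$
G(a)=q_j(a)^{-1}\big(q(a)Y^\beta H_j(a)+G'(a)\big).
$$

Repeat with $G'$. Either the process stops or the degrees of the initial exponents tend to infinity. The expansion therefore converges as a formal series and gives $G(a)\in(H_1(a),\dots,H_s(a))$. Hence $I_1$ works at $a$.

The remaining set $\{a\in X:\Delta(a)=0\}$ is definable and has empty interior in $X$. It has smaller dimension, so the induction hypothesis supplies finitely many further indices. ∎

### C.4 Division with uniform bounds

**Lemma C.3.** Let $g_1,\dots,g_s$ be analytic on an open set $O$, and let $K\subset O$ be compact. There are $C$, $k$ and a compact $K'\subset O$ such that every $g\in C^\infty(O)$ satisfying the Taylor condition in (F2) obeys

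$$
|g(a)|\le C\,\|g\|_{C^k(K')}\max_i|g_i(a)|\qquad(a\in K).
$$

*Proof.* By (F2), these functions form a closed subspace $\mathcal I$ of $C^\infty(O)$. The map $(q_i)\mapsto\sum_iq_ig_i$ is a continuous linear surjection $C^\infty(O)^s\to\mathcal I$ between Fréchet spaces, so it is open. The image of $\{\sup_K\sum_i|q_i|<1\}$ therefore contains a set of the form $\{g\in\mathcal I:\|g\|_{C^k(K')}\le1/C\}$. Rescaling $g$ gives the claim. ∎

## Appendix D: Proofs for Section 3

**Theorem D.1 (Formal version of Theorems 3.1 and 3.2).** For every nonempty set $\mathcal X$ of strings there is a finite nonempty $\mathcal S\subseteq\mathcal X$, depending only on $\mathcal X$ and the architecture, such that:

(a) For every $R$ there are $C,\kappa$ with $e_x\le C\Lambda(|x|)^\kappa e_{\mathcal S}$ for all $x\in\mathcal X$ and $\theta,\theta'\in\Theta_R$.

(b) For scores (2), and for every $R$ and $\gamma>0$, there is $C$ with $e_x\le Ce_{\mathcal S}$ for all $x\in\mathcal X$ and all $\theta,\theta'\in\Theta_R$ of margin $\gamma$.

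The main-text theorems take $\mathcal X$ to be all strings and $N=\max_{x\in\mathcal S}|x|$.

*Proof.* For fixed $x$, each coordinate of $g_x$ is analytic and definable on $\mathbb R^{2p}$, because the positional data are real constants. Apply Lemma C.2 to these coordinates for all $x\in\mathcal X$. Let $\mathcal S$ be a finite nonempty subset of $\mathcal X$ containing the strings that occur in $I_0$.

(a) Apply Lemma C.3 to the coordinates of $(g_x)_{x\in\mathcal S}$, with $O=(-R-1,R+1)^{2p}$ and $K=\Theta_R^2$. Lemma C.1 at radius $R+1$ and Cauchy's estimates give

$$
\|g_x\|_{C^k(K')}\le2B\,k!\,\big(\Lambda(|x|)^L/r\big)^k .
$$

This proves (a) with $\kappa=Lk$.

(b) In each head, divide row $i$ into groups. Group $r\le w$ is the position $i-r$, with exponent $\varphi_r$. The *far* group contains all earlier positions and has exponent $1$. A *pattern* specifies, for each head, which groups have the largest exponent $\varphi_{\max}$. We call these the *top* groups.

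Fix a pattern. Equality of its top exponents defines an affine subspace of weights. Let $O_1$ be the relatively open subset where $\|\theta\|_\infty<R+1$ and all other exponents are below $\varphi_{\max}-\gamma/2$. We claim that Lemma C.1 holds on $O_1$, for perturbations within this subspace, with $\Lambda$ replaced by $1$. Only (3) needs a new argument.

The terms $S_\theta$ are uniformly bounded. For $i\ge2(w+1)$, each group has unnormalized mass within a constant factor of $i$ raised to its exponent. The non-top groups therefore have total attention probability at most $Ki^{-\gamma/2}$. After enlarging $K$, this holds for all $i$.

Now perturb by $\delta$, and subtract from every score in the row the change in $\varphi_{\max}\log i$. This leaves the softmax unchanged, and the subtracted amount is zero when the far group is top. Top scores then move by at most $K\delta$, and the others by at most $K\delta+2\delta\log i$. Using $|e^\zeta-1|\le|\zeta|e^{|\zeta|}$, we obtain for small $\delta\le\gamma/8$

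$$
\eta\le K\delta+K\delta\,(1+\log i)\,i^{2\delta-\gamma/2}\le K_\gamma\delta .
$$

This proves the claim.

For a pair of patterns, the weights in $\Theta_R^2$ with those patterns and margin $\gamma$ form a compact subset of $O_1\times O_2$. The Taylor condition survives restriction to an affine subspace. Lemma C.3 and Cauchy's estimates now give $e_x\le Ce_{\mathcal S}$. Take the largest $C$ over the finitely many pairs of patterns. ∎

**Proof of Corollary 3.3.** Apply Theorem D.1 to $\mathcal D$ to obtain $\mathcal D_0$, and to $\mathrm{Reach}_R(\mathcal D)$ to obtain $\mathcal S$. On $\Theta_R^2$, the equality $e_{\mathcal D_0}=0$ gives agreement on $\mathcal D$, and hence $e_{\mathcal S}=0$. Applying (F4) to the two sums of squared residuals gives $e_{\mathcal S}\le Ce_{\mathcal D_0}^\beta$. Theorem D.1(a) finishes the proof. ∎

## Appendix E: Proofs for Section 4

### E.1 Short prompts detect the order of disagreement

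**Lemma E.1.** Let $\tau\mapsto(\theta(\tau),\theta'(\tau))$ be analytic on an open interval $I\ni0$, and let $k\ge0$. If $g_z=O(\tau^k)$ along this arc for every $z\in\mathcal Z_{N_0}$, then the same holds for every prompt of every length.

*Proof.* **Records and messages.** Run both models on the same prompt. The *depth-$\ell$ record* of a position consists of its identifier $t$ and its states $h^0,\dots,h^\ell$ in both models. It is an analytic curve in $\tau$, with values in a space $\mathcal R_\ell=(0,\infty)\times\mathbb R^{d_\ell}$.

Put $D=2H(d_v+1)$. For records $y,y'$ of depth at least $\ell-1$, let

$$
W_\ell(\tau;y,y')\in\mathbb R^{\ell D}
$$

list the pairs $(e^s,e^sv)$ over both models, layers $1,\dots,\ell$ and all heads. Here $s$ is the score from $y$ to $y'$, and $v$ is the value of $y'$.

Consider a position with input $\xi=(u,t)$ and self-weight $1$, which gives weights $a_j$ to positions with records $y_j\in\mathcal R_{\ell-1}$. Denote its depth-$\ell$ record by

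$$
\Phi_\ell(\tau;\xi;a;y_1,\dots,y_q).
$$

This map is analytic on the open set where all attention denominators are positive. That set contains every point with $a\ge0$, for arbitrary $y_j$.

We use a *replacement rule*. Suppose $y=\Phi_\ell(\tau;\xi;a;(y_j))$, and real numbers $a_b'$ and records $y_b'$ satisfy

$$
\sum_ba_b'W_\ell(\tau;y,y_b')=\sum_ja_jW_\ell(\tau;y,y_j).
$$

Then $\Phi_\ell(\tau;\xi;a';(y_b'))$ is defined and equals $y$. Indeed, by induction on the layer, the two computations have the same query states, numerators and denominators.

**The induction statement.** For each $\ell\le L$ we construct a prefix $z^\ell$ of length $n_\ell\le D\ell(\ell+1)/2$. Append one position to it, with input and mask row

$$
\omega\in\Omega_\ell:=\mathbb R^{\mathcal V}\times(0,\infty)\times[0,\infty)^{n_\ell},
$$

and call its depth-$\ell$ record $Y_\ell(\tau;\omega)$. The prefix will have the following property.

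> $(\mathrm P_\ell)$ Let $F$ be analytic on $I\times\mathcal R_\ell$. If $F(\tau,Y_\ell(\tau;\omega))=O(\tau^k)$ for all $\omega\in\Omega_\ell$, then $F(\tau,y(\tau))=O(\tau^k)$ for the depth-$\ell$ record $y$ of every position in every prompt.

The empty prefix satisfies $(\mathrm P_0)$. Assume $(\mathrm P_{\ell-1})$, and write $Y=Y_{\ell-1}$.

**Step 1: a spanning pool.** For $q\ge1$, let $\Gamma_q$ be the set of tuples $\chi=(\xi,a,\omega_1,\dots,\omega_q)$ with $a\in[0,\infty)^q$ and $\omega_j\in\Omega_{\ell-1}$. It is convex with nonempty interior. Define

$$
y_\chi(\tau)=\Phi_\ell\big(\tau;\xi;a;Y(\tau;\omega_1),\dots,Y(\tau;\omega_q)\big),
$$

$$
M(\tau;\chi,\omega)=W_\ell\big(\tau;y_\chi(\tau),Y(\tau;\omega)\big).
$$

Consider the square minors of all matrices with columns $M(\tau;\chi,\omega_1'),M(\tau;\chi,\omega_2'),\dots$, over all $q$, all $\chi\in\Gamma_q$ and all $\omega_b'\in\Omega_{\ell-1}$. Let $\rho$ be the largest size of a minor that is not identically zero in $\tau$. Then $1\le\rho\le\ell D$.

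Among minors of size $\rho$, choose one of least order $\nu$. Let it be attained at $\chi^*\in\Gamma_{q^*}$, with columns indexed by $\omega_1',\dots,\omega_\rho'$. Keep its rows and these $\omega'_b$ fixed. Call $\chi$ *good* if the corresponding minor at $\chi$ has order exactly $\nu$. No minor of size $\rho$ has smaller order, so goodness is a relatively open condition in each $\Gamma_q$.

For good $\chi$ and any $\omega$, Cramer's rule gives, for small $\tau$,

$$
M(\tau;\chi,\omega)=\sum_{b=1}^\rho\lambda_b(\tau;\chi,\omega)\,M(\tau;\chi,\omega_b'). \tag{4}
$$

The identity holds in all rows because all larger minors vanish. Each $\lambda_b$ is a minor of order at least $\nu$ divided by one of order exactly $\nu$. Hence $\lambda_b$ is analytic at $\tau=0$, and $\lambda_b(0;\chi,\omega)$ is continuous in good $\chi$ and in $\omega$. Set

$$
A(\tau;\chi)=\sum_{j=1}^qa_j\lambda(\tau;\chi,\omega_j)\in\mathbb R^\rho .
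$$

By (4) and the replacement rule, for good $\chi$ and small $\tau$,

$$
y_\chi(\tau)=\Phi_\ell\big(\tau;\xi;A(\tau;\chi);Y(\tau;\omega_1'),\dots,Y(\tau;\omega_\rho')\big). \tag{5}
$$

**Step 2: nonnegative weights at one point.** We may choose the columns so that $A(0;\chi^*)\ge0$.

To see this, note that $A(0;\chi^*)$ lies in the cone generated by the vectors $\lambda(0;\chi^*,\omega_j^*)$. By Carathéodory's theorem for cones, it is a nonnegative combination of a linearly independent subset of them. Complete this subset to a basis of $\mathbb R^\rho$ using the unit vectors $\lambda(0;\chi^*,\omega_b')$. Take the corresponding $\rho$ elements of $\Omega_{\ell-1}$ as the new $\omega_b'$.

By (4), this change multiplies the minor at $\chi^*$ by a determinant that is nonzero at $\tau=0$. The order is still $\nu$, so Step 1 applies to the new columns. In the new basis, $A(0;\chi^*)$ is nonnegative.

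Let $z^\ell$ be $z^{\ell-1}$ followed by $\rho$ positions with inputs and mask rows $\omega_1',\dots,\omega_\rho'$, which give weight zero to one another. Their depth-$(\ell-1)$ records are $Y(\tau;\omega_b')$, and $n_\ell\le n_{\ell-1}+\ell D$.

**Step 3: continuation.** Let $F$ satisfy the hypothesis of $(\mathrm P_\ell)$, and put

$$
G(\tau,\xi,a')=F\Big(\tau,\Phi_\ell\big(\tau;\xi;a';Y(\tau;\omega_1'),\dots,Y(\tau;\omega_\rho')\big)\Big).
$$

A position appended to $z^\ell$ may give weight zero to all of $z^{\ell-1}$. Hence $G=O(\tau^k)$ for every $\xi$ and every $a'\ge0$.

The function $G$ is analytic near $(0,\xi^*,A(0;\chi^*))$. Its first $k$ coefficients in $\tau$ vanish on the part of a ball around $(\xi^*,A(0;\chi^*))$ where $a'\ge0$. By Step 2 this part has nonempty interior, so they vanish on the whole ball. Thus $G=\tau^k\widetilde G$ near that point, with $\widetilde G$ analytic.

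Fix $q\ge q^*$, and regard $\chi^*$ as a point of $\Gamma_q$ by adding zero weights. Every $\chi\in\Gamma_q$ close to $\chi^*$ is good and has $(\xi,A(0;\chi))$ close to $(\xi^*,A(0;\chi^*))$. By (5),

$$
F(\tau,y_\chi(\tau))=G(\tau,\xi,A(\tau;\chi))=O(\tau^k). \tag{6}
$$

The first $k$ coefficients of the left side are analytic in $\chi$ near the convex set $\Gamma_q$. By the identity theorem, $F(\tau,y_\chi(\tau))=O(\tau^k)$ for all $\chi\in\Gamma_q$.

**Step 4: arbitrary prompts.** The record of any position in any prompt has the form $\Phi_\ell(\tau;\xi;a;y_1(\tau),\dots,y_q(\tau))$, where $a\ge0$ and the $y_j$ are depth-$(\ell-1)$ records of positions. Adding zero weights, assume $q\ge q^*$. For these fixed $\xi$ and $a$, the function

$$
(\tau,r_1,\dots,r_q)\longmapsto F\big(\tau,\Phi_\ell(\tau;\xi;a;r_1,\dots,r_q)\big)
$$

is analytic on $I\times\mathcal R_{\ell-1}^q$. By Step 3, it is $O(\tau^k)$ whenever every slot holds a curve $Y(\tau;\omega_j)$. Apply $(\mathrm P_{\ell-1})$ to one slot at a time, holding analytic curves in the others. This replaces each $Y(\tau;\omega_j)$ by $y_j(\tau)$ and proves $(\mathrm P_\ell)$.

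**Conclusion.** The prefix $z^L$ with one appended position has length at most $1+DL(L+1)/2=N_0$. Pad it to length $N_0$ with initial positions that receive weight zero. Apply $(\mathrm P_L)$ with $F$ equal to each coordinate of the difference of the two outputs. ∎

### E.2 The transfer inequality

**Theorem E.2 (Formal version of Theorem 4.1).** Let $P$ have a density and compact support in $\mathcal Z_{N_0}$. For every $R$ there are $C,\kappa$ such that

$$
e_x^2\le C\,\Lambda(|x|)^{\kappa}\,\mathbb E_{z\sim P}\|g_z\|_2^2
$$

for all strings $x$ and all $\theta,\theta'\in\Theta_R$.

*Proof.* Take $\mathcal S$ from Theorem D.1 for the set of all strings, and put

$$
\mathcal E=\mathbb E_{z\sim P}\|g_z\|_2^2,\qquad\mathcal F=\sum_{x\in\mathcal S}\|g_x\|_2^2 .
$$

Both are analytic in $(\theta,\theta')$. For $\mathcal E$, this follows from joint analyticity of the integrand and compactness of the support. By Theorem D.1(a), it suffices to prove $\mathcal F\le C\mathcal E$ on $\Theta_R^2$.

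Suppose no such $C$ exists. By compactness, the closure of

$$
\{(\theta,\theta',\eta)\in\Theta_R^2\times(0,1]:\ \mathcal E<\eta\mathcal F\}
$$

contains a point with $\eta=0$. By (F3), there is an analytic arc with $\eta(0)=0$ and

$$
0\le\mathcal E(\tau)<\eta(\tau)\mathcal F(\tau)\qquad\text{for small }\tau>0. \tag{7}
$$

Let $k$ be the least order of $g_z$ along this arc, over $z\in\mathcal Z_{N_0}$.

If $k=\infty$, Lemma E.1 gives $\mathcal F\equiv0$ along the arc, which contradicts (7).

If $k<\infty$, Lemma E.1 gives $\mathcal F=O(\tau^{2k})$. The coefficient of $\tau^k$ in $g_z$ is analytic in $z$ and not identically zero, so it is nonzero $P$-almost surely. Fatou's lemma gives $\liminf_{\tau\downarrow0}\mathcal E(\tau)/\tau^{2k}>0$. Since $\eta(\tau)\to0$, this also contradicts (7). ∎

### E.3 Proof of Corollary 4.2

On all strings and on the support of $P$, the output $f_\theta$ is bounded by some $B$ and is $G$-Lipschitz in $\theta\in\Theta_R$, in maximum norms. This follows from Lemma C.1 for strings and from compactness for perturbed prompts. Write $p_\theta=e^{f_\theta}$ and

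$$
\mathsf h^2(\theta)=\tfrac12\,\mathbb E_P\sum_y\Big(\sqrt{p_\theta(y\mid z)}-\sqrt{p_{\theta^*}(y\mid z)}\Big)^2 .
$$

The mean value theorem gives $\mathbb E_P\|f_\theta-f_{\theta^*}\|_2^2\le8e^B\mathsf h^2(\theta)$.

Let $\mathcal N$ be a $1/m$-net of $\Theta_R$ with at most $(2Rm+1)^p$ points. For fixed $\theta$ and the sample $(z_i,y_i)_{i\le m}$,

$$
\mathbb E\prod_{i=1}^m\sqrt{\frac{p_\theta(y_i\mid z_i)}{p_{\theta^*}(y_i\mid z_i)}}=(1-\mathsf h^2(\theta))^m\le e^{-m\mathsf h^2(\theta)} .
$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ every $\theta\in\mathcal N$ satisfies

$$
m\,\mathsf h^2(\theta)\le\log\frac{|\mathcal N|}{\delta}-\frac12\sum_i\log\frac{p_\theta(y_i\mid z_i)}{p_{\theta^*}(y_i\mid z_i)} .
$$

At a net point nearest to $\hat\theta$, the last sum is at least $-G$. That point therefore has $\mathsf h^2=O(\log(m/\delta)/m)$.

For perturbed prompts, apply Theorem E.2 to this net point. For strings, apply Theorem D.1 and $e_{\mathcal S}^2\le\mathbb E_P\|g_z\|_2^2/\min_{x\in\mathcal S}P(x)$. After adding the net error $G/m$, both cases give

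$$
\varepsilon^2:=\sup_x\|f_{\hat\theta}(x)-f_{\theta^*}(x)\|_\infty^2\le C\log(m/\delta)/m .
$$

At any string, the log-likelihood ratio $X=\log(p_{\hat\theta}/p_{\theta^*})$ lies in $[-\varepsilon,\varepsilon]$ and has $\mathbb E_{\theta^*}e^X=1$. Hoeffding's lemma bounds the one-step divergence $-\mathbb E_{\theta^*}X$ by $\varepsilon^2/2$. The chain rule over $T$ steps completes the proof. ∎

## Appendix F: Proofs for Section 5

**Proof of Proposition 5.1.** Choose $y_0$ and $k$ such that $\psi$ is not $C^{k-1}$ on any neighborhood of $y_0$. Over a binary vocabulary, one uniform attention head computes the frequency $q(x)$ of the token $1$. A feed-forward block with $k+1$ units can then output

$$
\Delta_h^k\psi\big(q(x)-q_0+y\big),\qquad
\Delta_h^k\psi(s):=\sum_{j=0}^k(-1)^{k-j}\binom kj\psi(s+jh).
$$

Its weights are uniformly bounded for $q_0,h\in(0,1)$ and $|y-y_0|\le1$. The same architecture can output zero.

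Suppose (1) holds for some $N$ and $C$. Strings of length at most $N$ have finitely many frequencies $q$. Choose a rational $q_0\in(0,1)$ such that $\psi$ is smooth near every corresponding point $q-q_0+y_0$. For $y$ in a small open interval $J\ni y_0$, the output on these strings is $O(h^k)$, uniformly in $y$.

Apply (1) against the zero model, at a string of frequency $q_0$. This gives $\sup_J|\Delta_h^k\psi|=O(h^k)$. The $k$-th distributional derivative of $\psi$ is then bounded on $J$, so $\psi\in C^{k-1}(J)$. This is a contradiction.

For ReLU, use the output $q_+-2(q-\frac1{2N})_++(q-\frac1N)_+$. It vanishes at $q=0$ and for $q\ge1/N$, hence on all strings of length at most $N$. It equals $1/(2N)$ at $q=1/(2N)$. ∎

**Proof of Proposition 5.2.** Take one head with $S_\theta=0$ and $w=0$. Let its value be the indicator of the token $1$, and output $o_n$. On the string $0^{n-1}1$, the output is $n^{\varphi_0}/(n^{\varphi_0}+n-1)$. Its derivative at $\varphi_0=1$ is

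$$
\frac{n(n-1)}{(2n-1)^2}\log n\ge\tfrac29\log n\qquad(n\ge2).
$$

On strings of length at most $N$, the derivative has absolute value at most $\log N$. Compare $\varphi_0=1$ with $\varphi_0=1+\eta$ and let $\eta\to0$. ∎

**Proof of Proposition 5.3.** Take $\mathcal V=\{0,\dots,k\}$, the state $h^0=\sum_\sigma\sigma u_\sigma$, zero scores, and values $(h^0,(h^0)^2,\dots,(h^0)^{2k})$. The head returns the moments $\mu_1,\dots,\mu_{2k}$ of a probability measure with at most $n$ atoms. With $\mu_0=1$, output

$$
\theta\,\det(\mu_{\alpha+\beta})_{0\le\alpha,\beta\le k}.
$$

All component maps are polynomial. The matrix has rank at most $n$, so the output vanishes for $n\le k$. On a string containing all $k+1$ tokens, the matrix is positive definite. Compare $\theta=0$ with $\theta=1$. ∎

## Appendix G: Limitations

The training length for strings comes from a Noetherian argument, and we give no way to compute it. Theorem 4.1 has an explicit length, but it needs target outputs on perturbed prompts, which a text corpus does not supply. In both results the constant $C$ is not explicit. It may grow very quickly with the architecture and the weight bound, and as the perturbations shrink. The theorems settle the dependence on accuracy and test length, but they do not give practical sample sizes.

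The target is assumed to belong to the architecture, arithmetic is exact, and no optimization algorithm is analyzed. ReLU, hard attention and top-$k$ expert routing lie outside Assumption 2.1. Finally, we do not know whether the quadratic dependence of $N_0$ on depth is necessary.
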